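# Explainable clustering beyond $k$-means: how much bigger must the trees be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Makarychev and Shan (STOC 2022) showed that a threshold decision tree with $(1+\delta)k$ leaves explains a $k$-means clustering at a price that is polylogarithmic in $k$ and independent of the dimension. We determine how far this extends to Euclidean $(k,z)$-clustering, where distances are raised to the power $z$. For every $z>2$, it fails for all trees with fewer than $k^2$ leaves.

More precisely, there is a sharp threshold at $k^{\lceil z/2\rceil}$ leaves. With even one leaf fewer, no function of $k$ and $z$ bounds the price of explainability. With $(1+\delta)k^{\lceil z/2\rceil}$ leaves and $k$ large, the price is polylogarithmic. We also find the exponent with which the dimension enters the price between consecutive powers of $k$. Finally, we show that a power of $\log k$ remains necessary at any constant multiple of the threshold.

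## 1 Introduction

This paper concerns the size of the decision trees needed to explain a clustering. Fix $z\ge1$. The $(k,z)$-clustering cost of a data set $X\subset\mathbb R^d$ with a set $C$ of $k$ centers is
$$\operatorname{cost}(X,C)=\sum_{x\in X}\operatorname{dist}(x,C)^z ,$$
where distances are Euclidean. The case $z=2$ is $k$-means. Larger values of $z$ put more weight on badly served points, and $z\to\infty$ gives $k$-centers. We write $\mathrm{OPT}_k(X)$ for the smallest cost.

Dasgupta, Frost, Moshkovitz, and Rashtchian (2020) proposed describing clusterings by *threshold trees*. Each internal node of such a tree $\mathcal T$ compares one coordinate with a threshold, and each leaf carries a center. If $\mathcal T(x)$ is the center at the leaf reached by $x$, then
$$\operatorname{cost}(X,\mathcal T)=\sum_{x\in X}\|x-\mathcal T(x)\|^z .$$
The *price of explainability* $P_z(k,L,d)$ is the supremum, over $X\subset\mathbb R^d$, of the ratio between the cost of the best tree with at most $L$ leaves and $\mathrm{OPT}_k(X)$. Let $P_z(k,L)=\sup_d P_z(k,L,d)$.

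For $k$-means with $k$ leaves, the price is $\tilde\Theta(k)$. Makarychev and Shan (2022) found that a few more leaves reduce it exponentially. Given $C$, they build a random tree with at most $(1+\delta)k$ leaves in expectation such that, for every point $x$,
$$\mathbf E\,\|x-\mathcal T(x)\|^2\le O(\delta^{-1}\log^2k\log\log k)\cdot\operatorname{dist}(x,C)^2. \tag{1}$$
They also proved that the factor in (1) is nearly optimal.

We ask whether the *exponent* in (1) can be improved. A higher exponent would extend their theorem to $(k,z)$-clustering. It would also strengthen the theorem for $k$-means itself. For instance, exponent $4$ would bound the variance of each point's cost. We show that no increase is possible unless the tree grows quadratically, and we find the size required for every exponent, including the leading constant.

### 1.1 Our Results

Our main result is a lower bound. It allows arbitrary points of $\mathbb R^d$ as leaf labels.

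**Theorem 1.1.** *Let $z\ge1$, $k\ge2$, and $r=\lceil z/2\rceil$. For every $M$, there is a data set $X$ on which every threshold tree with fewer than $k^r$ leaves costs at least $M\cdot\mathrm{OPT}_k(X)>0$. That is,*
$$P_z(k,k^r-1)=\infty .$$

In particular, consider any random tree with at most $k^2-1$ leaves in expectation. It has fewer than $k^2$ leaves with probability at least $k^{-2}$. So it cannot satisfy (1) with an exponent above $2$, even if the factor is replaced by an arbitrary function of $k$.

We match Theorem 1.1 with an algorithm.

**Theorem 1.2.** *Fix an integer $r\ge1$. Given a set $C\subset\mathbb R^d$ of $k\ge2$ centers and $\delta\in(0,1)$, a randomized algorithm builds a threshold tree $\mathcal T$ with labels in $C$ whose expected number of leaves is at most*
$$(1+\delta)k^r+O_r(k^{r-1}\log k).$$
*For every $x\in\mathbb R^d$,*
$$\mathbf E\,\|x-\mathcal T(x)\|^{2r}\le O_r(\delta^{-1}\log^4k)^r\cdot\operatorname{dist}(x,C)^{2r},$$
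*and, with probability one, $\|x-\mathcal T(x)\|\le O_r(\delta^{-1}\sqrt{dk}\,\log k)\cdot\operatorname{dist}(x,C)$.*

**Corollary 1.3.** *For $z\ge1$, $\delta\in(0,1)$, and $k\ge k_0(z,\delta)$,*
$$P_z\big(k,(1+\delta)k^{\lceil z/2\rceil}\big)=O_{z,\delta}(\log^{2z}k).$$

For $2<z\le4$, the price thus falls from infinity to $\operatorname{polylog}k$ between $k^2-1$ and $(1+\delta)k^2$ leaves.

The instance in Theorem 1.1 has a very large dimension. If we give up a constant factor in the number of leaves, the price is already polynomial in dimension $k^{1.01}$.

**Theorem 1.4.** *For every $z>2$, there is $c>0$ such that for all integers $1\le j<z/2$, all large enough $k$, and all $d\ge k/c$,*
$$P_z(k,ck^{j+1},d)\ge c\,(d/k)^{z/2-j}\qquad\text{and}\qquad P_z(k,2k^j,d)\le (dk)^{z/2-j}\cdot O_z(\log^{2z}k).$$

So, for fixed large $k$, the price grows as $d^{z/2-j}$ throughout the range $2k^j\le L\le ck^{j+1}$. Each factor of $k$ in the size of the tree removes one factor of $d$ from the price.

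Finally, the price in Corollary 1.3 cannot be made constant.

**Theorem 1.5.** *Let $z>2$, $r=\lceil z/2\rceil$, and $\gamma=z/2-r+1\in(0,1]$. There is $c>0$ such that for all large enough $k$ and $2\le B\le k^c$,*
$$P_z(k,Bk^r)\ge c\,(\log k/\log B)^{2\gamma^2/z}.$$

The powers of $\log k$ in Corollary 1.3 and Theorem 1.5 do not match. We leave the correct power open.

### 1.2 Related Work

Dasgupta et al. (2020) proved an $O(k^2)$ bound for $k$-means with $k$ leaves. Makarychev and Shan (2021), Gamlath, Jia, Polak, and Svensson (2021), and Esfandiari, Mirrokni, and Narayanan (2022) showed that the price is $\tilde\Theta(k)$. Gupta, Pittu, Svensson, and Yuan (2023) improved the upper bound to $O(k\log\log k)$. Frost, Moshkovitz, and Rashtchian (2020) introduced trees with extra leaves. The work closest to ours is that of Makarychev and Shan (2022), who proved (1) and an $\Omega(\delta^{-1}\log^2k)$ lower bound. For $r=1$, their approximation factor is better than that of Theorem 1.2.

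Dimension-free bounds are known for other objectives in which the power does not exceed the index of the norm. Gamlath et al. (2021) treated $\|\cdot\|_p^p$, and Makarychev, Papanikolaou, and Shan (2025) treated $\|\cdot\|_p$. For $k$-centers, Laber and Murtinho (2021) and Esfandiari et al. (2022) proved lower bounds for $k$-leaf trees that grow as $\sqrt d$. Some dependence on $d$ is therefore expected for large $z$ and $k$ leaves. We know of no earlier result on how many leaves remove it.

Our proofs borrow several ideas.

- Dasgupta et al. (2020) noted that the standard basis forces a tree of depth $k-1$. Gamlath et al. (2021) used a geometrically scaled basis to show a limit of their analysis. Our instances start from these configurations.
- Sampling cuts around a median is from Makarychev and Shan (2021). Sharing the centers near a cut between both children is from Makarychev and Shan (2022).
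- Forbidding cuts that separate very close centers is from Gamlath et al. (2021) and Makarychev and Shan (2021).
- Keeping a candidate until $r$ answers contradict it is standard in the Rényi–Ulam game of searching with lies; see Rivest et al. (1980), Spencer (1992), and the survey by Pelc (2002). That literature mainly studies the depth of a strategy, whereas we need its size.

## 2 Preliminaries

A *median* of a finite set $A\subset\mathbb R^d$ is a point $m$ such that, in each coordinate, at most half of $A$ lies strictly on either side of $m$.

A *test* $(i,\theta,w)$ is the cut $x_i\le\theta$ together with a margin $w>0$. The answer "$x_i\le\theta$" *contradicts* a point $b$ if $b_i>\theta+w$. The answer "$x_i>\theta$" contradicts $b$ if $b_i<\theta-w$. Points with $|b_i-\theta|\le w$ form the *strip* of the test and are contradicted by neither answer. Every other point is contradicted by exactly one answer. A point's own answer never contradicts it.

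Our lower bounds use finite weighted data sets. Scaling and rounding the weights gives a multiset and changes all cost ratios by at most a factor of $2$. Each data point $x$ comes with one of at most $k$ *reference centers* $c(x)$, and different copies of a point may have different reference centers. Define the weighted sums
$$\operatorname{ref}(X)=\sum_x\|x-c(x)\|^z,\qquad \operatorname{err}(\mathcal T)=\sum_x\|c(x)-\mathcal T(x)\|^z .$$
We have $\mathrm{OPT}_k(X)\le\operatorname{ref}(X)$ and $(a+b)^z\le2^z(a^z+b^z)$. Hence
$$\frac{\operatorname{cost}(X,\mathcal T)}{\mathrm{OPT}_k(X)}\ge 2^{-z}\,\frac{\operatorname{err}(\mathcal T)}{\operatorname{ref}(X)}-1. \tag{2}$$

In these instances, each coordinate takes at most two values, and we view it as a bit. After contracting redundant nodes, we may assume that each node of a tree reads a bit not read earlier on its path.

## 3 Algorithm

The algorithm samples $r$ independent *base trees* and interleaves them. It uses the parameter $\varepsilon=\delta/(K_r\ln k)\le1/10$, where $K_r$ is a sufficiently large constant.

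**Base trees.** Let $\mu$ be the measure on triples $\omega=(i,\sigma,s)\in[d]\times\{\pm1\}\times(0,\infty)$ with density $2s\,ds$ on each ray $(i,\sigma)$. Given an *anchor* $m\in\mathbb R^d$, we identify $\omega$ with the test $(i,m_i+\sigma s,\varepsilon s)$. Its *inner* answer is the one given by $m$, and the other answer is *outer*. For a point $b$, let
$$\operatorname{Out}(b)=\{\omega:\sigma(b_i-m_i)>(1+\varepsilon)s\},$$
$$\operatorname{Strip}(b)=\{\omega:(1-\varepsilon)s\le\sigma(b_i-m_i)\le(1+\varepsilon)s\}.$$
The inner answer contradicts $b$ exactly when $\omega\in\operatorname{Out}(b)$. Note that $\mu(\operatorname{Out}(b))=\|b-m\|^2/(1+\varepsilon)^2$.

Each node $v$ of a base tree has a nonempty set $A_v\subseteq C$, an anchor $m^v$, and a radius $R_v=\max_{a\in A_v}\|a-m^v\|$. The root has the set $C$, and its anchor is a median of $C$.

> **Base Tree Construction** (at node $v$)
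>
> 1. If $|A_v|=1$, make $v$ a leaf. Reset its anchor to its center, so that $R_v=0$, and stop.
> 2. Let $U_v=\bigcup_{a\in A_v}\operatorname{Out}(a)$. Let the *forbidden set* $F_v$ consist of all $\omega$ with $s\le R_v/(4\sqrt{dk})$, together with the sets $\operatorname{Out}(a)$ for all $a\in A_v$ with $\|a-m^v\|^2\le R_v^2/(8k^2)$.
> 3. Sample $\omega_v$ from $\mu$ conditioned on $\Omega_v=U_v\setminus F_v$.
> 4. For each answer, create a child holding the centers of $A_v$ that this answer does not contradict. The inner child keeps the anchor $m^v$. The outer child takes a median of its own set.
> 5. If the inner child is empty, delete it and call $v$ *idle*. An idle node asks no question, and its single (outer) edge contradicts no point.

Since $\omega_v\in U_v$, the outer child is nonempty and the inner child loses at least one center. A center lies in $A_v$ if and only if no edge on the path to $v$ contradicts it.

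**Interleaving.** A *state* consists of a node $v_t$ in each base tree $t\in[r]$ and a penalty $\operatorname{pen}(a)$ for each $a\in C$. We start at the roots, with all penalties zero. Each answer adds $1$ to the penalty of every center it contradicts. A center is *alive* while its penalty is less than $r$.

Let $G_t$ be the set of alive centers in $A_{v_t}$, and call $t$ *active* if $G_t\ne\varnothing$. Define
$$R=\max_{t\text{ active}}R_{v_t},\qquad \Delta=\max_{t,t'\text{ active}}\|m^{v_t}-m^{v_{t'}}\|,\qquad D=\Delta+2R .$$
A center outside every $A_{v_t}$ has penalty at least $r$. So each alive center lies in some $G_t$, and **any two alive centers are within distance $D$**.

> **Threshold Tree Construction** (at a state; ties are broken by index)
>
> 1. If exactly one center is alive, create a leaf labeled with it and stop.
> 2. **Tree step.** If $\Delta\le15R$, take an active $t$ with $R_{v_t}=R$. If $v_t$ is idle, move to its child and continue. Otherwise, each answer to the test at $v_t$ gives a new state, by moving $v_t$ to that child and updating the penalties. If both states have an alive center, create a node with this cut and recurse on both. If only one does, continue from it without creating a node, and call its answer *forced*.
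> 3. **Duel.** If $\Delta>15R$, take active $t,t'$ whose anchors $m,m'$ are at distance $\Delta$. Let $g_i=|m_i-m'_i|$. Call coordinate $i$ *good* if
>    - $g_i\ge\Delta/(5\sqrt d)$,
>    - at least half of the $a\in G_t$ satisfy $|a_i-m_i|<g_i/5$, and
>    - at least half of the $a\in G_{t'}$ satisfy $|a_i-m'_i|<g_i/5$.
>
>    Using fresh randomness, pick a good $i$ with probability proportional to $g_i^2$. Pick $\theta$ uniformly from the middle third of the interval between $m_i$ and $m_i'$. Create a node with the test $(i,\theta,\varepsilon g_i)$. For each answer, update the penalties and recurse.

In a tree step, $D>0$ implies $R>0$, so $v_t$ is not a leaf. A forced answer contradicts no alive center, because the opposite answer contradicts all of them. Lemmas 5.1 and 5.4 show that both sampling steps are well defined.

## 4 Proof Overview

This section is informal. Complete proofs are in Sections 5–8.

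### 4.1 Cost of Clustering

Suppose $x$ is at distance $\eta$ from its center $c$, and the other centers are at distance about $D\gg\eta$. Then $x$ can disagree completely with $c$ on about an $(\eta/D)^2$ fraction of the informative coordinates. A cut in such a coordinate acts as a lie.

If $e$ lies can send $x$ to a wrong center, the expected cost is about $(\eta/D)^{2e}D^z$. This is $O(\eta^z)$ only if $e\ge z/2$. So the tree must survive $\lceil z/2\rceil-1$ lies. Our algorithm discards a center only after $r$ contradictions. Each of them occurs at a scale that bounds the distance to the eventual output.

### 4.2 Number of Leaves

Running $r$ base trees gives about $k^r$ tuples of candidates. Choosing among the candidates by further cuts could multiply this number by a constant. To get the constant $1$, we count leaves separately for each center $b$.

The main contribution comes from tuples in which one base tree never contradicts $b$ and each other tree contradicts it once. There are about $r\cdot\operatorname{depth}(b)^{r-1}$ of these. In a tree with about $k$ leaves, $\sum_b\operatorname{depth}(b)^{r-1}$ is at most about $k^r/r$, so the factors of $r$ cancel.

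For the lower bound, we place the centers on disjoint blocks of coordinates at rapidly decreasing scales. Small-scale coordinates then cannot rule out a large-scale center. This forces the tree to read enough bits for us to encode every tuple in $[k]^r$ as a different leaf.

## 5 Expected Number of Leaves

### 5.1 Base Trees

The *spine* from a non-leaf node $v$ consists of $v$ and the non-leaf nodes reached from it by inner edges. It has fewer than $k$ nodes. They share one anchor, and their radii do not increase.

A maximal spine starts at the root or at an outer child. If $u$ is its first node, then its anchor is a median of $A_u$. The centers in an outer child of this spine lie strictly on one side of the anchor, so there are at most $|A_u|/2$ of them. Hence every path has at most $\log_2k$ outer edges, meets at most $\log_2 k$ maximal spines, and has length at most $2k$.

Probabilities at a node are conditioned on the tests above it. For a non-leaf node $v$, let $\tau_v=R_v^2/\mu(\Omega_v)$.

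**Lemma 5.1.** *We have $\mu(F_v)\le R_v^2/(4k)$ and $\mu(\Omega_v)\ge R_v^2/4$. If $a\in A_v$ and $\|a-m^v\|^2\ge R_v^2/2$, then $\Pr\{\omega_v\in\operatorname{Out}(a)\}\ge\tau_v/4$.*

*Proof.* First,
$$\mu(F_v)\le 2d\cdot \frac{R_v^2}{16dk}+k\cdot\frac{R_v^2}{8k^2}=\frac{R_v^2}{4k}.$$
For $a$ as in the statement, $\mu(\operatorname{Out}(a)\setminus F_v)\ge R_v^2/2.42-R_v^2/8\ge R_v^2/4$. The farthest center is such an $a$, so both remaining claims follow. ∎

The next lemma adapts the leaf count of Makarychev and Shan (2022). We need it also for points outside $A_v$. Let $\beta=(1+10\varepsilon)^{\log_2k}$.

**Lemma 5.2.** *For every $b\in\mathbb R^d$ and every node $v$, the expected number of leaves reachable from $v$ without contradicting $b$ is at most $\beta$.*

*Proof.* Consider a non-leaf node $u$ and a ray $(i,\sigma)$ with $h=\sigma(b_i-m^u_i)>0$. On this ray,
$$\operatorname{Out}(b)=\Big(0,\frac h{1+\varepsilon}\Big),\qquad\operatorname{Strip}(b)=\Big[\frac h{1+\varepsilon},\frac h{1-\varepsilon}\Big].$$
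The measure of the second interval is $4\varepsilon/(1-\varepsilon)^2\le5\varepsilon$ times that of the first. The set $U_u$ is an initial segment of the ray, so if it meets the second interval, it contains the first. Summing over rays,
$$\mu(\operatorname{Strip}(b)\cap U_u)\le5\varepsilon\,\mu(\operatorname{Out}(b)\cap U_u).$$
By Lemma 5.1, $\mu(F_u)\le\mu(\Omega_u)/k$. Therefore
$$\Pr\{\omega_u\in\operatorname{Strip}(b)\}\le5\varepsilon\big(\Pr\{\omega_u\in\operatorname{Out}(b)\}+1/k\big). \tag{3}$$

Follow the spine from $v$ up to and including the first node $u$ with $\omega_u\in\operatorname{Out}(b)$, or to its end if there is none. Let $Z$ count the visited nodes with $\omega_u\in\operatorname{Strip}(b)$. Summing (3) over the visited nodes gives $\mathbf EZ\le10\varepsilon$.

Paths that do not contradict $b$ branch only at these $Z$ nodes. So they leave the spine through at most $Z+1$ edges, each leading to a leaf or to a new maximal spine. A path meets at most $\log_2k$ spines, and the lemma follows by induction. ∎

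For $b\in C$, let $n_e(b)$ be the expected number of leaves of a base tree whose path contradicts $b$ exactly $e$ times. The leaves with $e=0$ are those labeled $b$. So $n_0(b)\le\beta$, and the total number $N$ of leaves satisfies $\mathbf EN\le\beta k$. In particular, $n_e(b)\le\beta k$ for all $e$.

**Lemma 5.3.** *Let $h=3(\beta-1)k+\log_2k$. Then $\sum_{b\in C}n_1(b)^{r-1}\le\beta^{r-1}(k+h)^r/r$.*

*Proof.* Let $I(b)$ be the number of non-leaf nodes $v$ with $b\in A_v$. A path with exactly one contradiction takes the unique contradicting edge at one of these nodes and has no contradiction afterwards. Lemma 5.2 gives $n_1(b)\le\beta\,\mathbf EI(b)$.

Order the leaves so that outer subtrees precede inner subtrees. Each center labels at least one leaf; mark the first such leaf. Let $\operatorname{rank}(b)\in\{0,\dots,k-1\}$ be the number of marked leaves before the marked leaf of $b$.

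Each inner edge on the path to this leaf has an outer sibling, which contains an earlier leaf. So the depth of the marked leaf is at most $\operatorname{rank}(b)+(N-k)+\log_2k$. Every node counted by $I(b)$ is an ancestor of a leaf labeled $b$. If there are $N_b$ such leaves, then
$$I(b)\le\operatorname{rank}(b)+(N-k)+\log_2k+2k(N_b-1).$$
Thus $\mathbf EI(b)\le\mathbf E\operatorname{rank}(b)+h$. The ranks form a permutation, so Jensen's inequality gives
$$\sum_b(\mathbf EI(b))^{r-1}\le\sum_{j=0}^{k-1}(j+h)^{r-1}\le\frac{(k+h)^r}r. \qquad ∎$$

### 5.2 The Interleaved Tree

**Lemma 5.4.** *In every duel, $\sum_{i\text{ good}}g_i^2\ge\Delta^2/2$, both answers leave an alive center, and any fixed point lies in the strip with probability at most $6\varepsilon$. Every path has at most $Q=\lfloor r(1+2r\ln(rk))\rfloor$ duels.*

*Proof.* Draw $i\in[d]$ with probability $g_i^2/\Delta^2$. The first condition for being good fails with probability at most $1/25$. For $a\in G_t$,
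$$\Pr\{|a_i-m_i|\ge g_i/5\}\le25\|a-m\|^2/\Delta^2<1/9 .$$
By Markov's inequality, the second condition fails with probability at most $2/9$, and so does the third. The first claim follows from $1/25+4/9<1/2$.

The strip has width $2\varepsilon g_i$, and $\theta$ is uniform on an interval of length $g_i/3$. This gives the bound $6\varepsilon$.

Since $1/5+\varepsilon<1/3$, at least half of $G_t$ lies outside the strip on one side, and at least half of $G_{t'}$ lies outside it on the other. So each answer leaves an alive center and contradicts at least half of one of these sets.

The quantity $W_t=\sum_{a\in G_t}(r-\operatorname{pen}(a))$ starts at $rk$, never increases, and is at least $1$ while $t$ is active. Contradicting half of $G_t$ decreases it by at least $|G_t|/2\ge W_t/(2r)$. This happens at most $1+2r\ln(rk)$ times for each $t$. ∎

In particular, the construction terminates.

*Proof of the leaf bound in Theorem 1.2.* Fix $b\in C$. Consider a leaf of $\mathcal T$ labeled $b$, with final nodes $v_1,\dots,v_r$. Extend each $v_t$ to a leaf $\ell_t$ of its base tree by following the answers of $b$. Suppose the path to $\ell_t$ contradicts $b$ exactly $e_t$ times. Since $b$ is alive, the duels contradicted it at most $r-1-\sum_te_t$ times.

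Condition on the base trees and fix a tuple $(\ell_1,\dots,\ell_r)$. Consider the branches of the construction in which each $v_t$ stays on the path to $\ell_t$. They split only at duels. We claim that, from a state with at most $q$ duels remaining, the expected number of these branches with at most $e$ further duel contradictions of $b$ is at most
$$f(q,e)=(1+6\varepsilon)^q(q+1)^e .$$
This is clear if no further duel occurs. Otherwise, set $f(\cdot,-1)=0$. By Lemma 5.4 and induction, the expectation is at most
$$(1+6\varepsilon)f(q-1,e)+f(q-1,e-1)\le f(q,e).$$

The base trees are independent. So the expected number of leaves of $\mathcal T$ labeled $b$ is at most
$$(1+6\varepsilon)^Q\sum_{e_1+\dots+e_r\le r-1}(Q+1)^{r-1-\sum_t e_t}\prod_{t=1}^rn_{e_t}(b).$$

There are $r$ terms with $r-1$ nonzero indices, and each is at most $\beta\,n_1(b)^{r-1}$. A term with $j\le r-2$ nonzero indices is at most $\beta^rk^j(Q+1)^{r-1-j}=O_r(\beta^rk^{r-2}\log k)$. Summing over $b$ and using Lemma 5.3, the expected number of leaves is at most
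$$(1+6\varepsilon)^Q\beta^r\Big[\big((3\beta-2)k+\log_2k\big)^r+O_r(k^{r-1}\log k)\Big].$$
For large $K_r$, we have $(1+6\varepsilon)^Q\beta^r(3\beta-2)^r\le1+\delta$. ∎

## 6 Approximation Factor

Fix $x$, let $c$ be a closest center, and put $\eta=\|x-c\|$. Call a test *misleading* if the answer of $x$ contradicts $c$. For a misleading test $(i,\theta,w)$,
$$\theta\text{ lies between }x_i\text{ and }c_i,\qquad\text{and}\qquad w<|x_i-c_i|. \tag{4}$$

### 6.1 Misleading Tests on a Spine

**Lemma 6.1.** *For the spine from any node and every $Y>0$,*
$$\mathbf E\sum_{v:\;Y\le R_v^2<2Y}\tau_v\le4(1+\ln k).$$

*Proof.* Let $m$ be the anchor. At a node $v$ in the sum, let $n\ge1$ be the number of $a\in A_v$ with $\|a-m\|^2\ge Y$. Let $n'$ be the number of them that survive the inner answer. By Lemma 5.1, the harmonic numbers satisfy
$$\mathbf E[H_n-H_{n'}]\ge\mathbf E[n-n']/n\ge\tau_v/4 .$$
The total decrease along the spine is at most $H_k\le1+\ln k$. ∎

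**Lemma 6.2.** *For the spine from any node $u$,*
$$\mathbf E\sum_vR_v^2\cdot\mathbf 1\{\omega_v\text{ is misleading}\}=O(\varepsilon^{-1}\eta^2\log^2k).$$

*Proof.* Let $\Lambda$ be the set of misleading triples for the anchor $m$ of the spine. By (4), their thresholds in coordinate $i$ lie in an interval of length $|x_i-c_i|$, and their density is $2s<2|x_i-c_i|/\varepsilon$. Hence $\mu(\Lambda)\le2\eta^2/\varepsilon$. The expectation in the lemma equals
$$\mathbf E\sum_v\tau_v\,\mu(\Lambda\cap\Omega_v)=\int_\Lambda\mathbf E\Big[\sum_v\tau_v\mathbf 1\{\omega\in\Omega_v\}\Big]\,d\mu(\omega).$$

The integrand is zero outside $U_u$. Fix $\omega\in U_u$. Among the $a\in A_u$ with $\omega\in\operatorname{Out}(a)$, take one closest to $m$, and let $y=\|a-m\|^2$. We claim that
$$\omega\in\Omega_v\quad\Longrightarrow\quad y\le R_v^2<8k^2y .$$

The first inequality holds because $\omega\in U_v$ and $A_v\subseteq A_u$. For the second, suppose $R_v^2\ge8k^2y$. The same holds at all earlier nodes of the spine. By induction, $a$ is present and $\operatorname{Out}(a)$ is forbidden at each of these nodes, so $a$ is never removed. Thus $a\in A_v$ and $\omega\in F_v$, which proves the claim.

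The range $[y,8k^2y)$ is covered by $O(\log k)$ intervals $[Y,2Y)$. By Lemma 6.1, the integrand is $O(\log^2k)$. ∎

### 6.2 Cost of Lies

Follow the construction along the path of $x$, revealing each random test only when it is used. A *lie* is a step that creates a node with a misleading test.

**Lemma 6.3.** *Given any history, the expected sum of $D^2$ over all future lies is at most $H=O_r(\varepsilon^{-1}\eta^2\log^3k)$. Here $D$ is measured just before each step.*

*Proof.* At a tree step, $D\le17R_{v_t}$. In each base tree, the remaining walk visits initial segments of at most $\log_2k$ spines. The tests on the spine from the current node are unrevealed, as are the tests on each later spine when the walk enters it. By Lemma 6.2, tree steps contribute $O(r\varepsilon^{-1}\eta^2\log^3k)$.

Now consider a duel. By (4), given the coordinate $i$, the test is misleading with probability at most
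$$\frac{3|x_i-c_i|}{g_i}\,\mathbf 1\{\varepsilon g_i<|x_i-c_i|\}\le\frac{3(x_i-c_i)^2}{\varepsilon g_i^2}.$$
By Lemma 5.4, coordinate $i$ is chosen with probability at most $2g_i^2/\Delta^2$. So the duel is a lie with probability at most $6\eta^2/(\varepsilon\Delta^2)$. Since $D\le2\Delta$, all duels together contribute at most $24Q\eta^2/\varepsilon$. ∎

*Proof of the cost bounds in Theorem 1.2.* Let $D_j$ be the value of $D$ at the $j$-th lie, or $0$ if there is no such lie. While $c$ is alive, only lies increase its penalty. So if there are fewer than $r$ lies, then $\mathcal T(x)=c$. Otherwise, both $c$ and $\mathcal T(x)$ are alive just before each of the first $r$ lies. In both cases,
$$\|c-\mathcal T(x)\|\le\min_{j\le r}D_j .$$

Condition successively on the history through lies $r-1,r-2,\dots,1$. Lemma 6.3 gives
$$\mathbf E\|c-\mathcal T(x)\|^{2r}\le\mathbf E\prod_{j=1}^rD_j^2\le H^r .$$
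By Minkowski's inequality, $\mathbf E\|x-\mathcal T(x)\|^{2r}\le(\eta+\sqrt H)^{2r}$. This is the first bound.

Every test in $\mathcal T$ has margin $w\ge\varepsilon D/(68\sqrt{dk})$, by the definitions of $F_v$ and of a good coordinate. So (4) implies $D_1\le68\sqrt{dk}\,\eta/\varepsilon$. This gives the second bound. ∎

*Proof of Corollary 1.3 and the upper bound in Theorem 1.4.* Apply Theorem 1.2 to optimal centers with parameter $\delta/4$. For large $k$, the expected number of leaves is at most $(1+\delta/2)k^r$. By Markov's inequality, the tree has at most $(1+\delta)k^r$ leaves with probability at least $\delta/4$. Conditioning on this event multiplies the expected cost by at most $4/\delta$.

For the corollary, take $r=\lceil z/2\rceil$ and use Jensen's inequality. For Theorem 1.4, take $r=j$ and $\delta=1/2$. Bound $2j$ powers of $\|x-\mathcal T(x)\|$ in expectation, and the remaining $z-2j$ powers by the bound that holds with probability one. ∎

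## 7 Lower Bound on the Number of Leaves

In this section, we prove Theorem 1.1. Let $\gamma=z/2-r+1\in(0,1]$ and $K=(z/2+1)/\gamma\ge2$. For a small $\lambda\le1/4$, define the scales
$$\lambda_1=\lambda,\qquad\lambda_{h+1}=\lambda_h^K\quad(1\le h\le k).$$

The coordinates form $k$ blocks of $n$ bits each. A bit in block $i$ takes the value $0$ or $\sqrt{\lambda_i/n}$. The center $c^i$ has ones in block $i$ and zeros elsewhere, so $\|c^i-c^j\|\ge\sqrt{\lambda_i}$ for $j\ne i$.

For $1\le i\le h\le k$, define a distribution $\mathcal D_{i,h}$ with reference center $c^i$. Start from $c^i$ and flip its bits independently. The flip probability is $\lambda_{h+1}$ in blocks $1,\dots,h$, and $1/2$ in the later blocks.

As $n\to\infty$, the bounded variable $\|x-c^i\|^2$ converges in probability to
$$\lambda_{h+1}\sum_{l\le h}\lambda_l+\frac12\sum_{h<l\le k}\lambda_l\le\frac32\lambda_{h+1}.$$
Fix $n$ so large that $\mathbf E\|x-c^i\|^z\le(2\lambda_{h+1})^{z/2}$ for all $i\le h$. The data set is
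$$X=\sum_{i\le h}\lambda_{h+1}^{-z/2}\,\mathcal D_{i,h}.$$
It has more than $k$ distinct points, so $0<\mathrm{OPT}_k(X)\le\operatorname{ref}(X)\le2^{z/2}k^2$.

Call a leaf *$(i,h)$-plausible* if at most $r-1$ of the bits that its path reads in blocks $1,\dots,h$ disagree with $c^i$. Call it *ambiguous* if it is both $(i,i)$-plausible and $(j,k)$-plausible for some $i<j$.

**Lemma 7.1.** *A tree with no ambiguous leaf has at least $k^r$ leaves.*

*Proof.* We construct an injection from $[k]^r$ to the leaves. Given $J=(j_1,\dots,j_r)$, let $j=\max_tj_t$ and $S_i=\{t:j_t\ge i\}$. Walk down the tree, answering as follows.

- In block $j$, always answer $1$. In later blocks, always answer $0$.
- In a block $i<j$, list $S_i$ as $t_1<t_2<\cdots$. Answer the $s$-th query to this block with $1$ if $s\le|S_i|$ and $j_{t_s}=i$. Otherwise, answer $0$.

Let $\ell$ be the leaf reached. Each index $t$ with $j_t<j$ causes at most one disagreement with $c^j$, and there are no other disagreements. So $\ell$ is $(j,k)$-plausible.

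Fix $i<j$. Since $\ell$ is not ambiguous, it is not $(i,i)$-plausible. That is,
$$\#\{\text{ones read in blocks }1,\dots,i-1\}+\#\{\text{zeros read in block }i\}\ge r .$$
The first term is at most $r-|S_i|$. Hence **the path reads at least $|S_i|$ bits of block $i$**.

We now recover $J$ from $\ell$. A leaf that is $(i,k)$-plausible is also $(i,i)$-plausible. So $j$ is the smallest index for which $\ell$ is $(j,k)$-plausible, and $\ell$ determines $j$. Next, $S_1=[r]$. If $i<j$ and $S_i$ is known, the first $|S_i|$ answers in block $i$ show which $t\in S_i$ have $j_t=i$. This determines $S_{i+1}$. Finally, $j_t=j$ for all $t\in S_j$. ∎

*Proof of Theorem 1.1.* Let $\mathcal T$ have fewer than $N=k^r$ leaves. By Lemma 7.1, some leaf $\ell$ is $(i,i)$-plausible and $(j,k)$-plausible with $i<j$. Since
$$\|c^i-c^j\|\ge\sqrt{\lambda_i}\ge\tfrac12\sqrt{\lambda_i}+\tfrac12\sqrt{\lambda_k},$$
there is a pair $(a,h)\in\{(i,i),(j,k)\}$ such that the label of $\ell$ is at distance at least $\sqrt{\lambda_h}/2$ from $c^a$.

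The path to $\ell$ reads fewer than $N$ bits. Under $\mathcal D_{a,h}$, at most $r-1$ of its answers have probability $\lambda_{h+1}$, and all the others have probability at least $1/2$. Therefore
$$\operatorname{err}(\mathcal T)\ge\lambda_{h+1}^{-z/2}\cdot2^{-N}\lambda_{h+1}^{r-1}\cdot\Big(\frac{\lambda_h}4\Big)^{z/2}=2^{-N-z}\lambda_h^{z/2-K\gamma}=\frac{2^{-N-z}}{\lambda_h}\ge\frac{2^{-N-z}}\lambda .$$
Our bound on $\operatorname{ref}(X)$ does not depend on $\lambda$. By (2), the cost ratio exceeds $M$ once $\lambda$ is small enough. ∎

## 8 Lower Bounds in Moderate Dimension and Above the Threshold

### 8.1 Planted Blocks

Both remaining lower bounds use one gadget, with integer parameters $\kappa\ge j\ge1$. A vector $y$ consists of $4\kappa$ blocks of $n$ bits, each with value $0$ or $1/\sqrt n$. Let $e^b$ be the unit vector with ones exactly in block $b$.

For $1/n\le p\le1$, the *background* at level $p$ sets each bit to one independently with probability $q=p/(4\kappa)$. The *planted* distribution then picks a uniformly random block $b$ and sets all its bits to one.

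A binomial variable $Z$ with mean at least $1$ satisfies $\mathbf EZ^{z/2}=O_z((\mathbf EZ)^{z/2})$. Hence $\mathbf E\|y\|^z=O_z(p^{z/2})$ for the background, and $\mathbf E\|y-e^b\|^z=O_z(p^{z/2})$ for the planted distribution.

Consider a tree on inputs $(y,v)$, where $v$ is a possibly empty vector of additional bits, independent of $y$. Call a leaf *short* if its path reads fewer than $2\kappa$ bits of $y$, and *long* otherwise.

Under the background, we may supply the bits of $y$ in the order they are read from a *tape* of independent Bernoulli$(q)$ entries. Let $\mathcal E$ be the event that the first $2\kappa$ entries form the indicator of a $j$-element set $S\subseteq[\kappa]$. Then
$$\Pr(\mathcal E)=\binom\kappa jq^j(1-q)^{2\kappa-j}\ge\frac12\Big(\frac p{4j}\Big)^j. \tag{5}$$
Given $\mathcal E$, the set $S$ is uniform, and $(S,v)$ determines whether the leaf is short. So $\pi=\Pr\{\text{short leaf}\mid\mathcal E\}$ does not depend on $p$.

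**Lemma 8.1.** *Suppose $\pi\ge1/2$. Under the planted distribution, the output of the tree is at distance at least $1/2$ from $(e^b,0)$ with probability $\Omega_j(p^j)$.*

*Proof.* By (5), the background reaches a short leaf with probability $\Omega_j(p^j)$. In that case, at least $2\kappa+1$ blocks are unread, and planting any of them leads to the same leaf. The label of this leaf is within distance $1/2$ of at most one of the points $(e^b,0)$. So at least half of all choices of $b$ give the stated error. ∎

*Proof of the lower bound in Theorem 1.4.* Take $\kappa=\lfloor k/4\rfloor$, $n=\lfloor d/k\rfloor$, and $p=1/n$, with no additional bits. Let $X$ be the planted distribution, padded with zeros to dimension $d$, with reference centers $e^b$. Then $\operatorname{ref}(X)=O_z(n^{-z/2})$.

Each $S$ that leads to a long leaf passes through $\kappa$ internal nodes that read tape entries $\kappa+1,\dots,2\kappa$. The path to such a node determines $S$. So the tree has at least $(1-\pi)\kappa\binom\kappa j$ internal nodes.

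If the tree has at most $ck^{j+1}$ leaves and $c$ is small, this forces $\pi\ge1/2$. Lemma 8.1 gives $\operatorname{err}(\mathcal T)=\Omega_z(n^{-j})$. By (2), the cost ratio is $\Omega_z(n^{z/2-j})$ once $n$ exceeds a constant depending on $z$. ∎

### 8.2 Proof of Theorem 1.5

Let $j=r-1$, $\kappa=\lfloor k/8\rfloor$, and $h=\lfloor\frac12\log_2\kappa\rfloor$. Choose a constant $K=K(z)\ge1$ with $k^r/\binom\kappa j\le K\kappa$ for all large $k$. Set
$$\rho=\frac{\ln(8KB)}h,\qquad\lambda=\rho^{2\gamma/z}.$$
Then $\rho=\Theta_z(\log B/\log k)$. By taking $c$ small and $k$ large, we may assume that $\rho$ is below any given constant, and in particular that $\rho\le1/2$.

Let $n\ge\max\{\kappa,1/(\rho\lambda)\}$ be a power of two. The vector $v$ has $n$ bits, each with value $0$ or $\sqrt{\lambda/n}$. Take $\kappa$ Hadamard codewords $f^1,\dots,f^\kappa$, whose pairwise distances are $\sqrt{\lambda/2}$. To sample $v$, pick $a\in[\kappa]$ uniformly and flip each bit of $f^a$ independently with probability $\rho$.

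The data set has two parts, both with this distribution of $v$:

1. The vector $y$ is planted at level $\lambda$. The reference center is $(e^b,0)$, and the total weight is $\lambda^{-z/2}$.
2. The vector $y$ is background at level $\rho\lambda$. The reference center is $(0,f^a)$, and the total weight is $(\rho\lambda)^{-z/2}$.

There are $5\kappa\le k$ reference centers, and $\operatorname{ref}(X)=O_z(1)$. Let $\mathcal T$ have at most $Bk^r$ leaves. Since $\lambda^{-\gamma}=\rho^{-2\gamma^2/z}$, it suffices by (2) to show that $\operatorname{err}(\mathcal T)=\Omega_z(\lambda^{-\gamma})$.

**Case $\pi\ge1/2$.** By Lemma 8.1, the first part contributes $\Omega_z(\lambda^{j-z/2})=\Omega_z(\lambda^{-\gamma})$.

**Case $\pi<1/2$.** Consider the second part, conditioned on $\mathcal E$. Call the output *correct* if it is within $\sqrt\lambda/4$ of $(0,f^a)$. Each label is correct for at most one $a$.

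Fixing the entire tape leaves a tree that reads only $v$. At most $2^h\le\sqrt\kappa$ of its leaves read $h$ or fewer bits of $v$. The probability of a correct output at one of these leaves is at most $\kappa^{-1/2}$. Any other given leaf is reached with a correct output with probability at most $\kappa^{-1}(1-\rho)^h$.

The path to a long leaf determines $S$. So, for any fixed values of the tape entries after the first $2\kappa$, the average over $S$ of the number of reachable long leaves is at most $Bk^r/\binom\kappa j\le KB\kappa$. Consequently, for large $k$,
$$\Pr\{\text{long leaf and correct output}\mid\mathcal E\}\le\kappa^{-1/2}+KBe^{-\rho h}\le\frac14 .$$

A long leaf has conditional probability greater than $1/2$. So the output is incorrect with conditional probability at least $1/4$. By (5),
$$\operatorname{err}(\mathcal T)=\Omega_z\big((\rho\lambda)^{-z/2}\cdot(\rho\lambda)^j\cdot\lambda^{z/2}\big)=\Omega_z(\rho^{-\gamma}\lambda^j)=\Omega_z(\lambda^{-\gamma}),$$
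where the last step uses $\rho^\gamma=\lambda^{z/2}$. ∎

## References

- S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. *ICML*, 2020.
- H. Esfandiari, V. Mirrokni, and S. Narayanan. Almost tight approximation algorithms for explainable clustering. *SODA*, 2022.
- N. Frost, M. Moshkovitz, and C. Rashtchian. ExKMC: Expanding explainable $k$-means clustering. arXiv:2006.02399, 2020.
- B. Gamlath, X. Jia, A. Polak, and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. *NeurIPS*, 2021.
- A. Gupta, M. R. Pittu, O. Svensson, and R. Yuan. The price of explainability for clustering. *FOCS*, 2023.
- E. Laber and L. Murtinho. On the price of explainability for some clustering problems. *ICML*, 2021.
- K. Makarychev, I. Papanikolaou, and L. Shan. Dynamic algorithm for explainable $k$-medians clustering under $\ell_p$ norm. *NeurIPS*, 2025.
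- K. Makarychev and L. Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. *ICML*, 2021.
- K. Makarychev and L. Shan. Explainable $k$-means. Don't be greedy, plant bigger trees! *STOC*, 2022. arXiv:2111.03193.
- A. Pelc. Searching games with errors—fifty years of coping with liars. *Theoretical Computer Science*, 270:71–109, 2002.
- R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20:396–404, 1980.
- J. Spencer. Ulam's searching game with a fixed number of lies. *Theoretical Computer Science*, 95:307–321, 1992.
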